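# Optimal Simultaneous Meeting Probabilities for Metropolis–Hastings Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

A grand coupling must serve many pairs of chains at once. The Poisson matching kernel of Phan, Flamich, Khisti and Asoodeh guarantees each pair of Metropolis–Hastings chains half of its maximal one-step meeting probability. We determine how far this guarantee can be raised when the proposal has a density. If the acceptance probabilities at the current states are at most $a$, the best constant valid for any number of chains is exactly $1-a/2$. For groups of $m$ chains it is exactly $(1-(1-a)^m)/(ma)$, whereas the worst case of the existing kernel is $1/m$ for every $a$. One coupling attains all these constants, and no group is less likely to meet under it than under the existing kernel. This coupling uses the acceptance probabilities. We also give exact samplers that do not need them and come arbitrarily close to the same constants.

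## 1 Introduction

Coupling-based diagnostics for Markov chain Monte Carlo run several chains jointly and record when they coalesce [2]. For two Metropolis–Hastings (MH) chains, the largest possible one-step meeting probability can be attained by a practical algorithm [3]. With many chains the pairs compete, and a coupling that is maximal for one pair may be poor for another.

Phan et al. [1] address this by letting all chains select their moves from one Poisson process. Every pair then meets with at least half of its maximal probability. They also show that placing rejected proposals in the shared process can only help [1, Lemma 3.1]. For arbitrary distributions the factor one half cannot be improved [6], which suggests that little more is available.

We show that MH kernels allow much more, because a chain that rejects does not compete for a partner. In the kernel of [1], the rejected proposals act as an exponentially distributed deadline by which a chain must find an accepted move. Making this deadline deterministic gives the best worst-case guarantee among all couplings. Our contributions are:

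1. In Section 2, we find the optimal simultaneous one-step guarantee for every group size and every bound $a$ on the acceptance probabilities. For pairs at $a=0.234$, it is $88.3\%$ of the maximal probability. The same coupling achieves at least a fraction $1-a/2$ of the optimal expected number of merges.
2. In Section 3, we give two exact kernels that use only sampling and density evaluation. One needs $2C$ target evaluations on average for $C$ chains and guarantees $79.8\%$ at $a=0.234$. The other approaches the optimum as its budget grows.
3. In Section 4, we give a family of chains on which the optimal coupling divides the expected grand meeting time of [1] by a factor tending to $2-a$.

## 2 Sharp Bounds for Multi-Marginal Meeting

**Problem setup.** Consider an MH kernel $\kappa$ on $\mathbb R^d$ with proposal density $k$ and acceptance function $\alpha$. Chains at the same state are treated as one, so let $x_1,\dots,x_C$ be distinct. Write
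$$q_i(y)=k(y\mid x_i)\alpha(x_i,y),\qquad a_i=\int q_i,\qquad \kappa(\mathrm dy\mid x_i)=q_i(y)\,\mathrm dy+(1-a_i)\delta_{x_i}(\mathrm dy).$$
We call $a_i$ the *acceptance probability* at $x_i$. We assume $a_i>0$, since otherwise chain $i$ cannot meet another chain.

A group $I\subseteq\{1,\dots,C\}$ of size $m\ge2$ *meets* if all its chains have the same next state. Put
$$q_I=\min_{i\in I}q_i,\qquad o_I=\int q_I,\qquad U_I=\int\max_{i\in I}q_i .$$
The *overlap* $o_I$ is the largest probability that $I$ meets under any coupling. When $o_I>0$, the *efficiency* of a coupling for $I$ is $\Pr(I\text{ meets})/o_I$. For $a\in(0,1]$, define
$$g_m(a)=\frac{1-(1-a)^m}{ma},\qquad\text{so that}\qquad g_2(a)=1-\frac a2 .$$

**Theorem 2.1.**

(i) *Every MH kernel with a proposal density has a faithful grand coupling with the following property. For all $m$ and $a$, every group of $m$ chains whose acceptance probabilities are at most $a$ has efficiency at least $g_m(a)$.*

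(ii) *Fix $m\ge2$ and $a\in(0,1]$, and let $\varepsilon_C=3(\ln^2C/C)^{1/3}$. For every large $C$, there is a Metropolis kernel on $\mathbb R$, together with $C$ states of acceptance probability at most $a$, such that every coupling gives some group of size $m$ efficiency at most $g_m(a)+O_m(\varepsilon_C)$.*

(iii) *On that example, the joint and two-stage kernels of [1] have efficiency $1/m+O_m(\varepsilon_C)$ for every group of size $m$ with positive overlap.*

Part (ii) places no restriction on the coupling, which may depend on all $C$ states and use unlimited computation.

### 2.1 Achievability via Poisson Matching with Deadlines

As in [1], take the barycenter $\mu=C^{-1}\sum_i k(\cdot\mid x_i)$. Let $\Omega=\{(S_j,Y_j)\}$ be a Poisson process with intensity $\mathrm ds\,\mu(y)\,\mathrm dy$. Chain $i$ gives atom $j$ the *score* $S_j\mu(Y_j)/q_i(Y_j)$. Let $W_i$ be its smallest score.

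A *deadline rule* consists of variables $H_1,\dots,H_C\in[0,\infty]$ that are independent of $\Omega$ but may depend on one another. Chain $i$ moves to the location of its best atom if $W_i\le H_i$, and stays at $x_i$ otherwise.

**Lemma 2.2.** *A deadline rule has the correct marginals if and only if $\mathbb Ee^{-a_iH_i}=1-a_i$ for all $i$. For any deadline rule, group $I$ and Borel set $B\subseteq\{q_I>0\}$,*
$$\Pr(I\text{ meets in }B)=\int_B\int_0^\infty\Pr\Big(v\le\min_{i\in I}q_i(y)H_i\Big)e^{-v\Lambda(y)}\,\mathrm dv\,\mathrm dy,\tag{1}$$
*where $\Lambda(y)=\int\max_{i\in I}\{q_i(z)/q_i(y)\}\,\mathrm dz$. Consequently,*
$$\Pr(I\text{ meets in }B)\ge\Big(\int_Bq_I\Big)\int_0^\infty\Pr\Big(t\le\min_{i\in I}H_i\Big)e^{-U_It}\,\mathrm dt,\tag{2}$$
*with equality if the functions $q_i$, $i\in I$, agree on $B$.*

The joint kernel of [1, Algorithm 3] is a deadline rule. Its atoms carry an accept or reject label, and the accepted atoms play the role of $\Omega$. The best score among the rejected atoms is $H_i\sim\mathrm{Exp}(1-a_i)$.

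The *deadline kernel* instead uses the constants
$$H_i=T(a_i),\qquad T(b)=\frac{-\ln(1-b)}{b},\qquad T(1)=\infty .$$
It has the correct marginals by Lemma 2.2. Part (a) below implies Theorem 2.1(i).

**Theorem 2.3 (Deadline Kernel).**

(a) *If $|I|=m$, $o_I>0$ and $a_i\le a$ for $i\in I$, the efficiency of the deadline kernel for $I$ is at least*
$$\int_0^1(1-au)^{(m-1)(1-o_I/a)}\,\mathrm du\ \ge\ g_m(a).$$

(b) *Every group meets with at least the probability it has under any other deadline rule with correct marginals, including the joint kernel of [1].*

(c) *Let $G$ be the number of distinct next states, and let $\mathbf G^*$ be the infimum of $\mathbb E[G]$ over all couplings, as in [1]. If all $a_i\le a$, the deadline kernel satisfies*
$$C-\mathbb E[G]\ge(1-a/2)(C-\mathbf G^*).$$

The proofs are in Appendix A.

### 2.2 Converse via Metropolis Chains on Graphs

**Example 1.** Take a graph on $\{1,\dots,n\}$ with maximum degree $\Delta$, and put $a_v=a\deg(v)/\Delta$. Give vertex $v$ the *cell* $D_v=[v-1,v)$ and the copy $D_v'=n+D_v$. The target is uniform on $[0,n)$. The symmetric proposal density equals

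- $a/\Delta$ between $D_v$ and $D_w$ when $v$ and $w$ are adjacent;
- $1-a_v$ between $D_v$ and $D'_v$;
- $a_v$ within $D'_v$;

and zero elsewhere. From $D_v$, proposals to neighbouring cells are accepted and proposals to $D'_v$ are rejected. The acceptance probability is therefore $a_v\le a$.

In a random graph, the neighbourhoods of different vertices overlap. A coupling therefore cannot fill many cells with all the chains that could enter them. The next lemma turns this restriction into a bound on meetings.

**Lemma 2.4.** *Let $\beta>0$ and $z_1,\dots,z_n\ge0$. Suppose that $\sum_{w\in R}z_w\le1-e^{-\beta|R|}$ for every set $R$. Then, with $b=\sum_wz_w$,*
$$\sum_wz_w^m\le\beta^{m-1}\,\frac{1-(1-b)^m}{m}.$$

This yields Theorem 2.1(ii), where the overlaps are small. For pairs, a second construction covers every level of overlap.

**Theorem 2.5.** *Let $a\in(0,1]$, $\rho\in(0,1)$ and $\eta>0$. There is an instance of Example 1 with finitely many chains in which every coupling has a pair $I$ with $|o_I/a-\rho|\le\eta$ and efficiency at most $1-(1-\rho)a/2+\eta$. For $a<1$, the guarantee of Theorem 2.3(a) at $o_I=\rho a$ satisfies*
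$$\int_0^1(1-au)^{1-\rho}\,\mathrm du\ge1-\frac{(1-\rho)a}{2}-\frac{a^2}{24(1-a)} .$$

At $a=0.234$, the guarantee is thus within $0.003$ of the best possible one at every overlap. The proofs are in Appendix B.

## 3 Coupling Without the Acceptance Probabilities

The integrals $a_i$ are usually intractable [1, Remark 2]. The following kernels avoid them and keep the marginals exact.

The first uses the fact that $T(a_i)\ge1$. It stops at score $1$ and restores the missing acceptance probability with a Bernoulli factory.

> **Algorithm 1: Unit-deadline kernel**
>
> 1. Generate the atoms of $\Omega$ with $S_j\le C$.
> 2. Each chain that has a score at most $1$ moves to its best atom.
> 3. Every other chain draws $L$ with $\Pr(L=\ell)=(\ell-1)/\ell!$ for $\ell\ge2$. It runs independent MH trials from $x_i$ until one is rejected or $L$ are accepted. In the first case it stays at $x_i$. In the second it moves to the last proposal.

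The second kernel uses extra copies of the labelled process to concentrate the deadline. With $N=1$ it is exactly the joint kernel of [1].

> **Algorithm 2: $N$-fold kernel**
>
> 1. Generate $N$ independent copies of the labelled Poisson process of [1, Algorithm 3], shared by all chains. For chain $i$, the scores in each copy form a unit-rate Poisson process, marked by independent MH trials from $x_i$.
> 2. In each copy, chain $i$ discards all atoms scored after its first accepted atom.
> 3. Chain $i$ pools the remaining atoms and reads the $N$ with the smallest scores.
> 4. If it reads the accepted atom of copy 1, it moves there. Otherwise it stays at $x_i$.

**Theorem 3.1.** *Both algorithms have marginals $\kappa(\cdot\mid x_i)$. For a group of $m$ chains with acceptance probabilities at most $a$:*

(a) *Algorithm 1 has efficiency at least $(1-e^{-ma})/(ma)$. It draws $2C$ proposals in expectation.*

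(b) *Algorithm 2 has efficiency at least $g_m(a)-m/\sqrt{2N}$. It draws $O(NC\ln(NC))$ proposals in expectation.*

*Theorem 2.3(c) holds for each algorithm, with its bound for $m=2$ in place of $1-a/2$.*

Each proposal requires one target evaluation and $O(C)$ evaluations of the proposal density. None of these bounds depends on $d$. The proof is in Appendix C.

## 4 Examples

**Worst-case guarantees.** The table evaluates the formulas, rounded down, at the classical tuning value $a=0.234$ [7]. The new guarantees apply to groups whose current acceptance probabilities are at most this value. A bound on the long-run average acceptance rate is not enough.

| Kernel | $m=2$ | $m=3$ | $m=4$ | $m=8$ |
|---|---|---|---|---|
| Joint kernel of [1] | 0.500 | 0.333 | 0.250 | 0.125 |
| Algorithm 1 | 0.798 | 0.718 | 0.649 | 0.452 |
| Deadline kernel (optimal) | 0.883 | 0.784 | 0.700 | 0.470 |

**Meeting times.** The one-step gain can carry over in full to the time $\tau$ at which all chains have coalesced.

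**Proposition 4.1.** *Fix $C\ge2$ and $a\in(0,1]$. Apply Example 1 to the random graph $G(n,p)$ and start the chains in distinct cells. As $n\to\infty$ and then $p\to0$,*
$$ap\,\mathbb E[\tau]\longrightarrow\frac{2(1-1/C)}{c}$$
*in probability over the graph. Here $c=1/2$ for both kernels of [1], and $c=1-a/2$ for the deadline kernel.*

The proof is in Appendix D.

## 5 Related Work

**Multi-marginal coupling.** Couplings that are nearly optimal for all pairs appear in Kleinberg and Tardos [12], Angel and Spinka [5], and Li and Anantharam [4]. Formula (1) is the Poisson matching computation of [4] with a deadline added. The tuple bound of [5] gives efficiency $1/m$, which to our knowledge was the best simultaneous constant available for MH kernels.

The closest converse is that of Bavarian et al. [6], who use random subsets to prove optimality for pairs of probability distributions. This corresponds to $a=1$ and $m=2$, and we borrow the idea of random subsets from them. Our additions are the dependence on $a$, the treatment of all group sizes, and a polynomial rate in $C$. The lower bound on $\mathbf G^*$ used for Theorem 2.3(c) is the max-Doeblin bound of Makur and Singh [8]. A gain from unused probability mass also occurs in contention resolution [13].

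**Markov chain coupling.** Wang, O'Leary and Jacob [3] attain efficiency one for a single pair. Phan et al. [1] introduce the cluster-count objective, the barycenter proposal and the labelled process on which our algorithms are built. Step 3 of Algorithm 1 is a standard power-series construction of a Bernoulli factory in the sense of Keane and O'Brien [9].

## 6 Conclusion

For MH chains with proposal densities and acceptance probabilities at most $a$, serving all pairs at once costs a fraction $a/2$ of the maximal one-step meeting probability in the worst case. The rest of the worst-case loss in [1] comes from the randomness of its deadline and can be removed.

Our converses concern a single transition. They do not rule out shorter meeting times from couplings that first bring distant chains together. We also leave open the $O(a^2)$ gap in Theorem 2.5, the exact rate in $C$, and the least number of target evaluations needed to approach $g_m(a)$.

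## Appendix A: Proofs for the Deadline Kernel

### A.1 Proof of Lemma 2.2

By the mapping theorem, the points $(S_j\mu(Y_j),Y_j)$ form a Poisson process with Lebesgue intensity on $\mathbb R_+\times\{\mu>0\}$. In particular, the coupling does not depend on which dominating density $\mu$ is used.

For chain $i$, the pairs (score, location) have intensity $\mathrm dt\,q_i(y)\,\mathrm dy$. Hence $W_i\sim\mathrm{Exp}(a_i)$, and the best location is independent of $W_i$ with density $q_i/a_i$. The chain stays with probability $\mathbb Ee^{-a_iH_i}$, which proves the first claim.

Almost surely, the atoms have distinct locations and none lies at a current state. So $I$ meets exactly when all its chains move to one atom. A point $(v,y)$ is best for every $i\in I$ exactly when the region
$$\Big\{(v',z):v'<v\max_{i\in I}q_i(z)/q_i(y)\Big\}$$
contains no point. This region has measure $v\Lambda(y)$. The point satisfies all deadlines exactly when $v\le\min_{i\in I}q_i(y)H_i$. The Mecke formula [10, Chapter 4] now gives (1).

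To obtain (2), substitute $v=tq_I(y)$ and use $q_I(y)\Lambda(y)\le U_I$ and $q_i\ge q_I$. Both are equalities when the $q_i(y)$ agree. ∎

### A.2 Proof of Theorem 2.3

**(a)** Let $b=\min_{i\in I}a_i$, attained at $i_0$. Since $T$ is increasing, the last integral in (2) is
$$\int_0^{T(b)}e^{-U_It}\,\mathrm dt=\int_0^1(1-bu)^{(U_I-b)/b}\,\mathrm du\ge\int_0^1(1-au)^{(U_I-b)/a}\,\mathrm du.\tag{3}$$
Here we substituted $u=(1-e^{-bt})/b$ and used Bernoulli's inequality $(1-bu)^{a/b}\ge1-au$.

Pointwise, $\max_{i\in I}q_i\le q_{i_0}+\sum_{i\in I\setminus\{i_0\}}(q_i-q_I)$. Hence $U_I-b\le(m-1)(a-o_I)$, which gives the first bound. The second follows from $\int_0^1(1-au)^{m-1}\,\mathrm du=g_m(a)$.

**(b)** Fix $y$ with $q_I(y)>0$, and let $i\in I$ minimize $q_i(y)T(a_i)$. For any deadline rule, the inner integral in (1) is at most
$$\frac{1-\mathbb Ee^{-\Lambda(y)q_i(y)H_i}}{\Lambda(y)},$$
with equality for the deadline kernel. The exponent $\theta=\Lambda(y)q_i(y)/a_i$ is at least $1$. If the marginals are correct, Jensen's inequality gives
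$$\mathbb E\big(e^{-a_iH_i}\big)^\theta\ge(1-a_i)^\theta=e^{-\Lambda(y)q_i(y)T(a_i)} .$$
Thus the deadline kernel maximizes the inner integral at every $y$.

**(c)** Under any coupling, a chain that stays is almost surely alone. Partition $\mathbb R^d$ into Borel sets $B_i$ on which $q_i$ is the largest of $q_1,\dots,q_C$. Chains that move into their own sets $B_i$ occupy distinct points. Therefore $\mathbb E[G]\ge\sum_i(1-a_i)+\int\max_iq_i$, and
$$C-\mathbf G^*\le\sum_ia_i-\int\max_iq_i .$$

As observed in [1], $C-G$ counts the chains that meet a chain of larger index. Put $M_i=\max_{j\ge i}q_j$. For fixed $i<C$, partition $\mathbb R^d$ according to the first $j>i$ that attains $M_{i+1}$. Apply (2) and (3) to $\{i,j\}$ on the corresponding part. This shows that chain $i$ meets a later chain with probability at least $(1-a/2)\int\min(q_i,M_{i+1})$.

Since $\min(q_i,M_{i+1})=q_i+M_{i+1}-M_i$, these integrals sum to $\sum_ia_i-\int M_1$. ∎

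## Appendix B: Proofs of the Converses

### B.1 Proof of Lemma 2.4

Order the numbers so that $z_1\ge z_2\ge\cdots$. Let $z(t)=z_{\lceil t\rceil}$ for $0<t\le n$ and $z(t)=0$ afterwards. Let $f(t)=\beta e^{-\beta t}\mathbf 1\{1-e^{-\beta t}\le b\}$. At integers $t$, the hypothesis gives
$$\int_0^tz\le\min(b,1-e^{-\beta t})=\int_0^tf .$$
The left side is linear between integers and the right side is concave, so the inequality holds for all $t$.

Since $z^{m-1}$ is nonnegative and nonincreasing, it follows that $\int z^{m-1}(f-z)\ge0$. By convexity, $f^m-z^m\ge mz^{m-1}(f-z)$. Hence $\int z^m\le\int f^m=\beta^{m-1}(1-(1-b)^m)/m$. ∎

The bound is concave and increasing in $b$. So if the $z_w$ are random and $\mathbb Eb\le a$, then
$$\mathbb E\sum_wz_w^m\le\beta^{m-1}a\,g_m(a).\tag{4}$$

### B.2 Proof of Theorem 2.1(ii) and (iii)

**The graph.** Set $n=C$, $p=\varepsilon=\varepsilon_C$, $\beta=-\ln(1-p)$ and $F(s)=1-e^{-\beta s}$. For large $n$, the graph $G(n,p)$ has the following properties with positive probability:

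1. All degrees lie in $[(1-\varepsilon)pn,(1+\varepsilon)pn]$.
2. Any two vertices have at most $2p^2n$ common neighbours.
3. For every vertex set $R$, at most $(1+2\varepsilon)F(|R|)n$ vertices have a neighbour in $R$.

The first two hold with probability tending to one, by Chernoff and union bounds.

For the third, let $s=|R|\ge1$. If $\beta s\ge\ln(1/\varepsilon)$, the claim is trivial because $(1+2\varepsilon)(1-\varepsilon)\ge1$. Otherwise, concavity gives $F(s)\ge ps/(2\ln(1/\varepsilon))$, so $s\le\varepsilon F(s)n$ for large $n$.

The number of vertices outside $R$ with a neighbour in $R$ is $\mathrm{Bin}(n-s,F(s))$. It exceeds $(1+\varepsilon)F(s)n$ with probability at most
$$e^{-\varepsilon^2F(s)n/3}\le\exp\Big(-\frac{s\,\varepsilon^3n}{6\ln(1/\varepsilon)}\Big)\le(10n)^{-s}.$$
Summing over $R$ gives at most $1/9$. Fix a graph with all three properties, and place one chain in each cell of Example 1.

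**Arbitrary couplings.** Let $Z_w$ be the number of chains that move into $D_w$, and put $z_w=Z_w/((1+2\varepsilon)n)$. By property 3, every outcome satisfies the hypothesis of Lemma 2.4. Also $\mathbb E\sum_wz_w\le a$.

Almost surely, a group meets only if all its chains move into one cell. By (4), the expected number of ordered $m$-tuples of distinct chains that meet is at most
$$\mathbb E\sum_wZ_w^m\le(1+2\varepsilon)^mn^m\beta^{m-1}a\,g_m(a).$$
By property 1, the sum of the overlaps of all these tuples is
$$\frac a\Delta\sum_w\prod_{j=0}^{m-1}(\deg(w)-j)\ge(1-O_m(\varepsilon))\,a\,n^mp^{m-1}.$$
Since $\beta/p=1+O(\varepsilon)$, some tuple with positive overlap has efficiency at most $g_m(a)+O_m(\varepsilon)$.

**The kernels of [1].** In Example 1, acceptance is determined by the proposed location, so the joint and two-stage kernels have the same law. The rejected proposals of different chains lie in disjoint sets. Their deadlines are therefore independent, with $H_i\sim\mathrm{Exp}(1-a_i)$. Equality holds in (2), and the efficiency is
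$$\frac1{U_I+\sum_{i\in I}(1-a_i)}.\tag{5}$$
The quantity $\sum_{i\in I}a_i-U_I$ is nonnegative and at most the sum of the pair overlaps within $I$. That sum is $O_m(\varepsilon)$ by properties 1 and 2. ∎

### B.3 Proof of Theorem 2.5

Fix a small $p>0$. Put $\beta=-\ln(1-p)$ and $K=\lceil pn+n^{2/3}\rceil$, with $n$ large.

Use a bipartite graph whose left vertices are the sets $A\subseteq[n]$ with $1\le|A|\le K$. Its right vertices are the pairs $(e,j)\in[n]\times[2^n]$, and $A$ is adjacent to $(e,j)$ when $e\in A$. Then $\Delta=K2^n$. Place one chain at each left vertex. Distinct chains $A,A'$ have overlap $a|A\cap A'|/K$.

Independently of the coupling, draw $A$ by including each element with probability $p$. Obtain $A'$ by keeping each coordinate with probability $\rho$ and resampling it otherwise.

Fix an outcome of the coupling. Let $f_e(A)$ indicate that $A$ hosts a chain and that this chain moves to a cell of the form $(e,j)$. We can write $f_e(A)=\mathbf 1\{e\in A\}h_e(A\setminus\{e\})$ for an indicator $h_e$. Put $z_e=\mathbb E_Af_e=p\,\mathbb E_Ah_e$. Then
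$$\sum_{e\in R}z_e\le\Pr(A\cap R\ne\emptyset)=1-e^{-\beta|R|}.$$

The resampling operator has eigenvalues $\rho^j$, with $j=0$ only for constants [11, Chapter 8]. So the covariance of $h_e$ at $A$ and $A'$ is at most $\rho\operatorname{Var}h_e$. Since $\Pr(e\in A\cap A')\le p(\rho+p)$,
$$\mathbb E_{A,A'}\big[f_e(A)f_e(A')\big]\le(\rho+p)\Big(\rho z_e+(1-\rho)\frac{z_e^2}{p}\Big).$$
Sum over $e$ and average over the coupling. We have $\mathbb E\sum_ez_e\le a$, so (4) applies. The probability that $A$ and $A'$ host distinct chains that meet is therefore at most
$$a(\rho+p)\Big(\rho+(1-\rho)\frac\beta p\Big(1-\frac a2\Big)\Big).\tag{6}$$

With probability tending to one as $n\to\infty$, the two sets host distinct chains with overlap $a(\rho+(1-\rho)p)+o(1)$. Some such pair meets with probability at most $(1+o(1))$ times (6). Taking $p$ small and then $n$ large proves the first claim.

For the second claim, expand $(1-x)^{1-\rho}$ as a power series. Every coefficient of order at least two has absolute value at most $\rho(1-\rho)/2\le1/8$. Hence
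$$(1-x)^{1-\rho}\ge1-(1-\rho)x-\frac{x^2}{8(1-a)}\qquad\text{for }0\le x\le a .$$
Set $x=au$ and integrate. ∎

## Appendix C: Proof of Theorem 3.1

### C.1 Algorithm 1

Since $q_i\le C\mu$, step 1 generates every atom with score at most $1$. We have $\mathbb Ea_i^L=1-(1-a_i)e^{a_i}$. Chain $i$ therefore stays with probability $e^{-a_i}(1-a_i)e^{a_i}=1-a_i$. Whether it moves in step 2 or step 3, its destination has density $q_i/a_i$.

Step 3 does not undo any meeting from step 2. Applying (2) with $H_i=1$ and $U_I\le ma$ gives the efficiency bound.

Step 1 draws $C$ proposals on average. Since $\Pr(L\ge\ell)=1/(\ell-1)!$, the expected number drawn by chain $i$ in step 3 is $e^{-a_i}\sum_{\ell\ge1}a_i^{\ell-1}/(\ell-1)!=1$.

### C.2 Algorithm 2

**Marginals.** Fix a chain and write $b=a_i$. By memorylessness, the labels of the $N$ atoms it reads are independent $\mathrm{Ber}(b)$ variables. It thus reads $Nb$ accepted atoms on average, at most one from each copy. By symmetry, it reads the accepted atom of copy 1 with probability $b$. The location of that atom has density $q_i/b$ and is independent of the chain's scores and labels.

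**Deadline representation.** Pool the retained atoms of copies $2,\dots,N$ with all rejected atoms of copy 1. Let $H_i$ be the $N$th smallest score in this pool. The chain moves exactly when its first accepted score in copy 1 is below $H_i$. The vector $(H_i)$ is independent of the accepted atoms of copy 1, so this is a deadline rule.

**Concentration.** We claim that
$$\operatorname{Var}\big(e^{-bH_i}\big)\le2b^2/N.\tag{7}$$
If $b=1$, then $H_i=\infty$ and the claim is trivial.

Otherwise, treat the score as time. Let $\ell_t$ be the number of pool atoms still needed to reach $N$. Let $r_t$ be one plus the number of copies among $2,\dots,N$ with no accepted atom so far. The pair $(\ell,r)$ starts at $(N,N)$ and jumps to

- $(\ell-1,r)$ at rate $(1-b)r$;
- $(\ell-1,r-1)$ at rate $b(r-1)$.

It stops at time $H_i$, when $\ell=0$. Throughout, $\ell\le r$.

Let $\phi=1-b\ell/r$. The two jumps increase $\phi$ by $b/r$ and $b(r-\ell)/(r(r-1))$ respectively, and both increments are at most $b/r$. The drift of $\phi$ is $b(1-b)+b^2(r-\ell)/r=b\phi$. Hence $e^{-bt}\phi_t$ is a bounded martingale of finite variation, running from $1-b$ to $e^{-bH_i}$. The variance of its final value is the expected sum of the squares of its $N$ jumps.

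The drift of $1/(r(r+1))$ is $2b/(r(r+1))$ for $r\ge2$ and zero for $r=1$. So $e^{-2bt}/(r_t(r_t+1))$ is a nonnegative supermartingale. At each jump time $\sigma$, optional stopping bounds the expected squared jump by
$$b^2\,\mathbb E\frac{e^{-2b\sigma}}{r_\sigma^2}\le2b^2\,\mathbb E\frac{e^{-2b\sigma}}{r_\sigma(r_\sigma+1)}\le\frac{2b^2}{N(N+1)}.$$
Summing over the jumps proves (7).

**Efficiency.** By a union bound and $U_I\ge a_i$, the last integral in (2) falls short of the left side of (3) by at most
$$\sum_{i\in I}\int_0^{T(a_i)}e^{-a_it}\Pr(H_i<t)\,\mathrm dt=\sum_{i\in I}\frac{\mathbb E\big(e^{-a_iH_i}-(1-a_i)\big)_+}{a_i}\le\frac m{\sqrt{2N}}.$$
The last step uses (7) and the inequality $\mathbb EZ_+\le\frac12\sqrt{\operatorname{Var}Z}$ for centered $Z$.

**Cost.** Let $R_i$ be the last score that chain $i$ reads. The first atom of each copy is always retained, so $\Pr(R_i>t)\le Ne^{-t}$. Hence $\mathbb E\max_iR_i\le1+\ln(NC)$.

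With the barycenter proposal, an atom with score $t$ has arrival time at most $Ct$. It suffices to generate each copy up to the stopping time $C\max_iR_i$. This takes at most $NC(1+\ln(NC))$ atoms in expectation.

Finally, both efficiency bounds come from (2), so they hold on every Borel set $B$. The proof of Theorem 2.3(c) then applies unchanged. ∎

## Appendix D: Proof of Proposition 4.1

Fix $p$. With probability tending to one, every set of $j\le3$ vertices has $(1+o(1))p^jn$ common neighbours. Uniformly over chains in distinct cells, the acceptance probabilities then tend to $a$, the pair overlaps to $ap$, and the triple overlaps to $ap^2$.

By (5) and the equality case of (2), the meeting probability of a pair tends to
$$\frac{ap}{2-ap}\qquad\text{or}\qquad\frac{p\,\big(1-(1-a)^{2-p}\big)}{2-p}$$
for the kernels of [1] or the deadline kernel, respectively. Each equals $(c+o(1))ap$ as $p\to0$.

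Two different pairs meet in the same step with probability $O(p^2)$. If they use the same atom, three chains meet, and the triple overlap bounds this probability. If $\{i,j\}$ and $\{i',j'\}$ use different atoms, the two-point Mecke formula [10, Chapter 4] bounds it by
$$o_{\{i,j\}}\,o_{\{i',j'\}}\,\mathbb E[W_iW_{i'}]\le\frac{2\,o_{\{i,j\}}\,o_{\{i',j'\}}}{a_ia_{i'}}=O(p^2).$$

Two chains can also come to share a cell without meeting. This requires a move into an occupied cell, which has probability $O(1/\Delta)$, or two different selected atoms in one cell, which has probability $O(n/\Delta^2)$ by the same formula. Both probabilities vanish as $n\to\infty$.

From any configuration, each pair of distinct chains meets with probability at least $ap/3$ for large $n$, since all the kernels have pair efficiency at least $1/2$. Thus $\tau$ has geometric tails uniformly in $n$, and sharing a cell changes $\mathbb E[\tau]$ by $o(1)$.

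Consequently, from $j$ clusters the count drops with probability $(1+o(1))\binom j2cap$ per step. When it drops, it drops by exactly one with probability $1-O(p)$. Summing the mean holding times and using $\sum_{j=2}^C\binom j2^{-1}=2(1-1/C)$ completes the proof. ∎
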